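\documentclass[aps,prl,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ev}[1]{\langle\psi|#1|\psi\rangle}

\begin{document}

\title{Efficient Shadow Post-processing from Coefficient Queries Requires a Nearly Low-Rank Operator Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Estimating $\tr(\rho O)$ to precision $\eps$, for an unknown $d$-dimensional state and an observable with $\tr(O^2)\le1$, takes $\mathrm{poly}(\log d,1/\eps)$ resources on typical states when the matrix entries of $O$ can be looked up. We determine which other operator bases allow this speedup. Let $O$ be accessible by classical queries to its coefficients in a Hermitian orthonormal basis, and count copies plus queries. The cost on Haar-typical pure states is $\mathrm{poly}(\log d,1/\eps)$ if and only if, for every $\delta$, the basis elements have approximations of rank $\mathrm{poly}(\log d,1/\delta)$ with mean squared error $\delta$. For the Pauli basis, and $\eps$ between $d^{-1/2}$ and a small constant, the cost is $\sqrt d/\eps$ up to logarithms, on typical and worst-case states alike. The lower bounds allow collective measurements and adaptive queries. Up to logarithms no basis is worse: with collective measurements and unrestricted computation time, the same cost suffices for every basis and every state. At fixed precision, nonadaptive Clifford measurements attain the Pauli bound, and on typical states they attain it in running time as well.
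\end{abstract}

\maketitle

\textit{Introduction---}Predicting an expectation value $\tr(\rho O)$ involves two inputs: the state must be measured, and the observable must be read. Shadow tomography with random Clifford measurements (Clifford-ST) makes the first task cheap whenever $\tr(O^2)$ is bounded~\cite{hkp}. The second can remain exponentially expensive, because a single snapshot may involve all $d^2$ entries of $O$.

Wang's dense dual bases protocol (DDB-ST) addresses the second task~\cite{wang}. It interferes pairs of levels, as in the hidden matching problem~\cite{bjk}, so each snapshot needs at most four entries of $O$. Its total cost is polylogarithmic in $d$ on typical states and of order $d$ in the worst case. This guarantee is tied to the matrix-entry description, whereas observables on qubits are commonly given by Pauli coefficients. Reference~\cite{wang} asks whether post-processing can remain efficient per sample when there are exponentially many Pauli terms.

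For such input, the standard methods cost $O(d/\eps^2)$. Clifford-ST reads $d$ coefficients per snapshot, and importance sampling of Pauli terms uses up to order $d/\eps^2$ copies~\cite{fl,slp,gpr}. The closest lower bounds do not explain this cost. Those for classical shadows count only copies, and do not grow with $d$ at fixed $\tr(O^2)$~\cite{gps,svet}. Those for learning all Pauli expectations~\cite{cchl} and for distributed inner product estimation~\cite{all}, where the rate $\sqrt d/\eps$ also appears, disappear once all copies can be measured jointly.

In this work, we show that the Pauli description costs $\sqrt d/\eps$ up to logarithms, even on Haar-random states. We then treat all orthonormal operator bases (Table~\ref{tab}). The typical-state speedup of DDB-ST extends to the nearly low-rank bases and to no others. Its worst-case cost can be improved almost quadratically in every basis.

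\begin{table}[b]
\begin{tabular}{lcc}
\hline\hline
Description of $O$ & Typical states & All states\\
\hline
Entries~\cite{wang} & $\mathrm{poly}(\log d)$ & $O(d)$\\
Pauli~\cite{hkp,fl,gpr} & $O(d)$ & $O(d)$\\
Pauli (this work) & $\tilde\Theta(\sqrt d)$ & $\tilde\Theta(\sqrt d)$\\
Any basis (this work) & Corollary~\ref{cor} & $\tilde O(\sqrt d)$\\
\hline\hline
\end{tabular}
\caption{Copies plus coefficient queries, for $\tr(O^2)\le1$ and small fixed $\eps$. Tildes hide powers of $\log d$.}
\label{tab}
\end{table}

\textit{Coefficient access---}A \emph{basis} is a known list of $d^2$ Hermitian operators $B_a$ with $\tr(B_aB_b)=\delta_{ab}$. Write $O=\sum_ao_aB_a$. A query names an index $a$ and receives $o_a$ exactly. A protocol uses $N$ copies of $\rho$ and at most $Q$ queries, and its \emph{cost} is $N+Q$. Between queries it may apply any operation to all the copies and to a quantum memory. The queries are classical, and $Q$ is a lower bound on running time. The trace of $O$ is not supplied; in the Pauli basis it takes one query.

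\begin{definition}
A protocol succeeds on $\rho$ if, for every $O$ with $\tr(O^2)\le1$, it estimates $\tr(\rho O)$ within $\eps$ with probability at least $0.9$. It succeeds on typical states if it succeeds on a set of pure states of Haar measure at least $0.9$.
\end{definition}

As in Lemma~1 of Ref.~\cite{wang}, the state is typical but the observable is arbitrary. Throughout, $0<\eps\le1$, and $c,C,d_0,\eps_0$ are positive absolute constants. We write $\|\cdot\|$ for the operator or vector norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm.

\textit{Limitations of Pauli descriptions---}Normalized Pauli operators have $\|B_a\|^2=1/d$. This flatness alone prevents efficient estimation.

\begin{theorem}[Flat bases]\label{thm:flat}
Let $d\ge d_0$, $d^{-1/2}\le\eps\le\eps_0$ and $\log d\le R\le d$. Suppose $\|B_a\|^2\le1/R$ for all $a$. Every protocol that succeeds on typical states satisfies
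\begin{equation}
NQ\ge\frac{c\,d}{\eps^2\log d}
\quad\text{or}\quad
Q\ge\frac{c\sqrt R}{\eps^2\log^2d}.
\end{equation}
\end{theorem}

For the Pauli basis this gives $N+Q=\Omega(\sqrt d/(\eps\log^2d))$. The same holds for qudits of any large dimension in the Hermitian Weyl basis, where $R=d/2$. Every coefficient of the hard observables equals $\pm1/d$. Hence the bound also covers protocols that can sample terms according to their magnitudes, as in Refs.~\cite{fl,slp,gpr}.

The proof correlates the coefficient signs with a Haar-random state. It then shows that the protocol's whole quantum memory barely predicts the next sign, although the protocol chooses which sign to read. Proofs of all statements are in the Supplemental Material.

\textit{Snapshots for an arbitrary basis---}Write $B_a=\sum_j\lambda_{aj}|e_{aj}\rangle\langle e_{aj}|$. Completeness of the basis gives $\sum_aB_a^2=dI$, so
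\begin{equation}\label{eq:povm}
M_{aj}=\frac{\lambda_{aj}^2}{d}\,|e_{aj}\rangle\langle e_{aj}|
\end{equation}
is a POVM. The outcome $(a,j)$ yields the unbiased snapshot $dB_a/\lambda_{aj}$, which is evaluated with one query. For the basis of Hermitian matrix units, Eq.~\eqref{eq:povm} is exactly the measurement of DDB-ST.

Small eigenvalues make these snapshots large. Their average weight is
\begin{equation}
\mu(R)=\frac1{d^2}\sum_a\ \sum_{j:\,\lambda_{aj}^2<1/R}\lambda_{aj}^2,\qquad R\ge1.
\end{equation}
If this weight is small, they can be discarded. If it is not, every protocol is expensive.

\begin{theorem}[Typical states]\label{thm:typ}
For every basis:

(a) If $\mu(R)\le\eps^2/100$, then $O((R+\log d)/\eps^2)$ copies and queries suffice on typical states. Each copy is measured with the fixed POVM~\eqref{eq:povm}.

(b) If $d\ge d_0$, $\eps\ge d^{-1/2}$ and $\mu(R)\ge1000\eps$, then every protocol that succeeds on typical states has cost at least $cR^{1/6}$.
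\end{theorem}

\begin{corollary}[Classification]\label{cor}
For a sequence of bases, the following are equivalent.

(i) For all $\eps$, cost $\mathrm{poly}(\log d,1/\eps)$ suffices on typical states.

(ii) For all $0<\delta\le1$, there are operators $S_a$ of rank $\mathrm{poly}(\log d,1/\delta)$ with $d^{-2}\sum_a\|B_a-S_a\|_2^2\le\delta$.
\end{corollary}

For arbitrary states, the boundary between small and large eigenvalues should depend on $\rho$ and on $a$. All $d^2$ boundaries can be learned together, using the dimension-free shadow tomography of Jeronimo, Huang and Liu~\cite{jhl}.

\begin{theorem}[All bases and all states]\label{thm:all}
Let $m\ge q\ge C/\eps^2$ be integers with $mq\ge Cd/\eps^2$. For every basis, some protocol succeeds on every state with $O(m\log^2(dm))$ copies and $O(q)$ queries.
\end{theorem}

This protocol uses collective measurements and one measurement that depends on the queried coefficients. We do not bound its running time. For the Pauli basis, a simpler protocol has the same exponent of $d$.

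\begin{property}\label{prop}
For the $n$-qubit Pauli basis, $n\ge2$, cost $O(\sqrt d/\eps^2)$ suffices on every state, with single-copy Clifford measurements chosen in advance and independently of $O$. On states with $|\tr(\rho P)|\le d^{-1/4}$ for all Pauli operators $P\ne I$, a variant with the same cost has total post-processing time $O(\sqrt d\,\mathrm{poly}(n)/\eps^2)$. A Haar-random state meets this condition with probability $1-o(1)$.
\end{property}

\textit{Complexity comparison---}For $d^{-1/2}\le\eps\le\eps_0$, Theorem~\ref{thm:all} with $m=q$ gives cost $O(\sqrt d\log^2d/\eps)$ in every basis. By Theorem~\ref{thm:flat}, the Pauli basis is therefore the most expensive one up to logarithms, and its typical states are as hard as its worst ones. At small fixed $\eps$, and for $Q$ between a large constant and $\sqrt d/\log^3d$, the optimal number of copies is $\tilde\Theta(d/Q)$.

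This answers the question of Ref.~\cite{wang} for coefficient access. At small fixed precision, a protocol that spends $\mathrm{poly}(n)$ time per sample needs $2^{n/2}/\mathrm{poly}(n)$ samples on typical states. Property~\ref{prop} achieves $O(2^{n/2})$ samples on those states, with $\mathrm{poly}(n)$ time per sample on average.

\textit{Intermediate examples---}Describe $O$ by matrix units on $n-r$ qubits and Pauli operators on the other $r$. Every nonzero $\lambda_{aj}^2$ is then $2^{-r}$ or $2^{-r-1}$. At small fixed $\eps$, the typical cost lies between $\Omega(2^{r/2}/n^2)$ and $O(2^r+n)$. It is polynomial in $n$ exactly when $r=O(\log n)$.

\textit{Conclusion and discussion---}The exponential speedup of DDB-ST on typical states comes from the low rank of the matrix units. Counted in copies and queries, it carries over to every nearly low-rank basis. No measurement recovers it for any other basis.

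Three questions remain. First, for equal-modulus spectra of rank $R\le\sqrt d$, our bounds leave the typical cost between $\sqrt R$ and $R$, up to logarithms. Second, we have not shown that running time $\tilde O(\sqrt d)$ is possible for all states in the Pauli basis. Third, the lower bounds do not cover queries in superposition, or observables given by a short formula that the protocol can inspect.

\clearpage
\onecolumngrid
\appendix

\section{Estimators and the reduction to testing}

Put $L=\ln d$ and $\Psi=|\psi\rangle\langle\psi|$. Constants $c,C$ may change from line to line. Parseval's identity gives $\sum_ao_a^2\le1$, $\sum_a\tr(\rho B_a)^2\le1$ and $\sum_a(\tr B_a)^2=d$.

A standard complex Gaussian vector $g$ has density $\pi^{-d}e^{-\|g\|^2}$, and $\psi=g/\|g\|$ is Haar distributed. Bernstein's inequality, applied to the Hermitian and anti-Hermitian parts of a matrix $A$, gives
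\begin{equation}\label{eq:quad}
\Pr\left[|g^\dagger Ag-\tr A|>C(\sqrt u\,\|A\|_2+u\|A\|)\right]\le4e^{-u}.
\end{equation}
We also use $\E\Psi^{\otimes k}=\sum_{\pi}W_\pi/[d(d+1)\cdots(d+k-1)]$, where $W_\pi$ runs over the permutations of the $k$ factors. In particular,
\begin{equation}\label{eq:haar}
\E\,\ev A\ev B=\frac{\tr(AB)+\tr A\tr B}{d(d+1)}.
\end{equation}

\begin{lemma}\label{lem:est}
(i) Let $S_a$ be a sum of some nonzero spectral terms of $B_a$, and let $\Pi_a$ project onto its range. One copy and one query give an unbiased estimate of $\sum_ao_a\tr(\rho S_a)$ with second moment at most $d\max_a\tr(\rho\Pi_a)$.

(ii) For a known real vector $z$, one query gives an unbiased estimate of $\sum_ao_az_a$ with second moment at most $\|z\|^2$.
\end{lemma}

\begin{proof}
(i) Measure the POVM~\eqref{eq:povm}. Return $do_a/\lambda_{aj}$ if the term $j$ belongs to $S_a$, and zero otherwise. The mean is as stated, and the second moment is $d\sum_ao_a^2\tr(\rho\Pi_a)$.

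(ii) As in Refs.~\cite{fl,slp}, draw $a$ with probability $z_a^2/\|z\|^2$ and return $o_a\|z\|^2/z_a$. Return zero if $z=0$.
\end{proof}

\begin{lemma}\label{lem:test}
Consider two laws of $(\psi,O)$, called planted and null, in both of which $\psi$ is Haar distributed. Suppose that each of the following events has probability at least $0.95$:
\[
\text{planted: }\ \tr(O^2)\le1,\ \ev O\ge5\eps;\qquad
\text{null: }\ \tr(O^2)\le1,\ \ev O\le2\eps.
\]
Then a protocol that succeeds on typical states yields a test whose acceptance probabilities under the two laws differ by at least $1/2$.
\end{lemma}

\begin{proof}
Accept if the estimate exceeds $3.5\eps$. Under either law, the error probability is at most $0.05+0.1+0.1$.
\end{proof}

Without queries the two experiments are identical, so such a test has $Q\ge1$. We may assume that it makes exactly $Q\le d^2$ distinct queries on every sequence of answers.

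\section{Proof of Theorem 1: lower bound for flat bases}

If $N>d^2$, then $NQ\ge d/\eps^2$. We therefore assume $N\le d^2$.

\subsection{The hard observables}

Let $g$ be standard complex Gaussian and $\psi=g/\|g\|$. Define
\[
x_a(g)=g^\dagger B_ag-\tr B_a,\qquad f(x)=xe^{-x^2/2},\qquad \theta=1200\eps\le\tfrac12 .
\]
Note that $|f|,|f'|\le1$. Given $g$, draw independent signs $y_a$ with mean $\theta f(x_a)$ in the planted law and mean zero in the null law. Set $O=d^{-1}\sum_ay_aB_a$, so that $\tr(O^2)=1$.

Given $g$, the variance of $\ev O$ is at most $d^{-2}$. Its null mean is zero, and its planted mean is
\[
\frac{\theta}{d\|g\|^2}\Big(G+\sum_af(x_a)\tr B_a\Big),\qquad G=\sum_ax_af(x_a).
\]
The sum involving traces has modulus at most $d^{3/2}$. Each $x_a$ is a combination of independent centered exponential variables with weights $\lambda_{aj}$, so $\E x_a^2=1$ and $\E x_a^4\le9$. Jensen's inequality under the weight $x_a^2$ gives $\E[x_af(x_a)]\ge e^{-9/2}$.

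The gradient of $G$ has norm $2\|\sum_a\beta_aB_ag\|$, where $\beta_a$ is the derivative of $xf(x)$ at $x_a$. The $\beta_a$ are bounded, so orthonormality bounds this norm by $Cd\|g\|$. The Gaussian Poincar\'e inequality then gives $\mathrm{Var}\,G\le Cd^3$. Hence the planted mean is at least $\theta/200=6\eps$ with probability $1-o(1)$. Since $\eps\ge d^{-1/2}$, Lemma~\ref{lem:test} applies for large $d$.

\subsection{Information gained from one answer}

Just before the $t$-th answer, the record is $\tau=(a_1,y_1,\dots,a_{t-1},y_{t-1},a_t)$, where $y_\ell$ abbreviates $y_{a_\ell}$. Let the protocol keep all discarded systems and store all other outcomes coherently. On an input vector $\phi$, its unnormalized memory is then $K_\tau\phi$, for a linear map $K_\tau$ that depends only on $\tau$. Put
\[
w_\tau(g)=\prod_{\ell<t}\frac{1+\theta y_\ell f(x_{a_\ell}(g))}{2}.
\]
For every $g$ and every $\phi$,
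\begin{equation}\label{eq:norm}
\sum_\tau w_\tau(g)\|K_\tau\phi\|^2=\|\phi\|^2 .
\end{equation}
Indeed, for a unit vector the summands are the probabilities of the records when the input is $\phi$ and the answers are generated from $g$. In that experiment, $y_\ell$ has mean $\theta f(x_{a_\ell}(g))$ given the past.

Write $v_\tau=K_\tau\psi^{\otimes N}$ and
\[
\omega_\tau=\E_g\big[w_\tau v_\tau v_\tau^\dagger\big],\qquad
\Delta_\tau=\E_g\big[f(x_{a_t})w_\tau v_\tau v_\tau^\dagger\big].
\]
The planted state of record and memory is $\bigoplus_\tau\omega_\tau$. Denote the null state by $\bigoplus_\tau\nu_\tau$. The next answer $y$ turns their blocks into $(\omega_\tau+y\theta\Delta_\tau)/2$ and $\nu_\tau/2$. With $D(A\|B)=\tr A(\ln A-\ln B)$, the relative entropy of the two states therefore increases by exactly
\begin{equation}\label{eq:inc}
\sum_\tau\frac12\sum_{y=\pm1}D(\omega_\tau+y\theta\Delta_\tau\|\omega_\tau)
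\le\theta^2\sum_\tau\tr(\Delta_\tau\omega_\tau^{-1}\Delta_\tau).
\end{equation}
Inverses are taken on supports, which is legitimate because $-\omega_\tau\le\Delta_\tau\le\omega_\tau$. The inequality uses $D(A\|B)\le\tr(A^2B^{-1})-\tr A$, which follows from $\ln u\le u-1$ on expanding in the two eigenbases.

The relative entropy starts at zero and cannot increase between answers. We will bound the last sum in Eq.~\eqref{eq:inc} by $Cb^2$, where
\begin{equation}\label{eq:b}
b^2=C_1\left(\frac{NL}{d}+\frac{L^2}{R}+\frac{\theta^2QL^4}{R}\right)
\end{equation}
and $C_1$ is a large constant. For large $d$ we have $d^{-1/2}\le b\le d^2$.

\subsection{Integration by parts}

We use a complex form of Stein's identity~\cite{stein}. Let $\partial_a=\sum_j(B_ag)_j\,\partial/\partial g_j$, where the derivative treats $\bar g$ as constant. Integration by parts gives $\E[x_aZ]=\E[\partial_aZ]$. The function $Z$ used below is bounded and smooth away from the origin, and $\partial_aZ$ is polynomially bounded, so there are no boundary terms. Direct differentiation gives
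\[
\partial_ax_{a'}=g^\dagger B_{a'}B_ag,\qquad
\partial_a\Psi^{\otimes N}=X_a\Psi^{\otimes N},\qquad
X_a=\sum_{i=1}^N\big(B_a^{(i)}-\ev{B_a}\big),
\]
where $B_a^{(i)}$ acts on copy $i$. It is essential that $X_a$ multiplies from the left only.

Let $h(x)=\frac12e^{-x^2/2}$, so that $f=xh-h'$ and $|h|,|h'|\le\frac12$. Take $a=a_t$ and $Z=h(x_a)w_\tau v_\tau v_\tau^\dagger$. The identity becomes $\Delta_\tau=\E[w_\tau u_\tau v_\tau^\dagger]$, with
\[
u_\tau=\Big[h'(x_a)\big(\|B_ag\|^2-1\big)+h(x_a)\,\partial_a\ln w_\tau\Big]v_\tau+h(x_a)K_\tau X_a\psi^{\otimes N}.
\]
The matrix $\E[w_\tau(u_\tau\oplus v_\tau)(u_\tau\oplus v_\tau)^\dagger]$ is positive. Its Schur complement gives $\Delta_\tau\omega_\tau^{-1}\Delta_\tau\le\E[w_\tau u_\tau u_\tau^\dagger]$. Consequently,
\begin{equation}\label{eq:three}
\sum_\tau\tr(\Delta_\tau\omega_\tau^{-1}\Delta_\tau)\le\E\kappa^2+\E\big|\partial_{a_t}\ln w_\tau\big|^2+T,
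\end{equation}
where the middle expectation is over $(g,\tau)$ in the planted experiment, and
\[
\kappa=\max_{a,a'}|g^\dagger B_{a'}B_ag-\delta_{aa'}|,\qquad
T=\sum_\tau\E_g\big[w_\tau\|K_\tau X_{a_t}\psi^{\otimes N}\|^2\big].
\]

We have $\|B_{a'}B_a\|_2\le R^{-1/2}$, $\|B_{a'}B_a\|\le1/R$ and $R\ge L$. Equation~\eqref{eq:quad} and a union bound give $\E\kappa^2\le CL/R$.

Since the queries are distinct, $\partial_{a_t}\ln w_\tau=\theta J_{a_t}$, where
\[
J_a=\sum_{\ell<t}\frac{y_\ell f'(x_{a_\ell})}{1+\theta y_\ell f(x_{a_\ell})}\,\big(g^\dagger B_{a_\ell}B_ag-\delta_{a_\ell a}\big).
\]
For fixed $g$ and $a$, this is a martingale with increments of modulus at most $2\kappa$. Azuma's inequality and a union bound give $\E[\max_a|J_a|^2\mid g]\le CQL\kappa^2$. The middle term of Eq.~\eqref{eq:three} is thus at most $C\theta^2QL^2/R$.

\subsection{The adaptive choice of the next index}

It remains to prove $T\le Cb^2$. We write $X_a\psi^{\otimes N}$ as a combination of rotated inputs, and show that these rotations cannot make the index $a$ much more likely.

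\textbf{Expansion in rotations.} Fix $a$. By Eq.~\eqref{eq:quad}, $\ev{B_a^2}\le C/d$ except with probability $d^{-20}$. For such $\psi$, the outcome of measuring $X_a$ on $\psi^{\otimes N}$ is a sum of independent centered variables, bounded by $2/\sqrt R$, with total variance at most $CN/d$. By Bernstein's inequality, its modulus exceeds $b$ with probability at most $d^{-20}$.

The Taylor coefficients of $\arcsin z$ are nonnegative and sum to $\pi/2$. Truncate the series at degree $k=\lceil30L\rceil$ and substitute $z=\sin x$. The result is a trigonometric polynomial
\[
p(x)=\sum_{|j|\le k}\gamma_je^{ijx},\qquad \sum_j|\gamma_j|\le\frac\pi2,\qquad |p(x)-x|\le2d^{-20}\ \text{ for }|x|\le\tfrac12 .
\]
Hence
\begin{equation}\label{eq:rot}
X_a\psi^{\otimes N}=2b\sum_{|j|\le k}\gamma_je^{ijX_a/(2b)}\psi^{\otimes N}+r_a,\qquad
\E\|r_a\|^2\le(4bd^{-20})^2+2d^{-20}(2N+\pi b)^2\le d^{-10}.
\end{equation}
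Up to a phase, $e^{isX_a}\psi^{\otimes N}$ equals $(e^{isB_a}\psi)^{\otimes N}$.

\textbf{Stability under rotations.} For $|s|\le k/(2b)$, put $g'=e^{-isB_a}g$ and
\[
P_a(s)=\sum_{\tau:\,a_t=a}\E\big[w_\tau(g)\|K_\tau(e^{isB_a}\psi)^{\otimes N}\|^2\big]
=\sum_{\tau:\,a_t=a}\E\big[w_\tau(g')\|K_\tau\psi^{\otimes N}\|^2\big].
\]
The equality is unitary invariance of $g$. Note that $\sum_aP_a(0)=1$.

The matrix $e^{isB_a}B_{a'}e^{-isB_a}-B_{a'}$ is traceless. Integrating its derivative in $s$ bounds its Hilbert--Schmidt norm by $2|s|/\sqrt R$ and its operator norm by $2|s|/R$. By Eq.~\eqref{eq:quad}, except with probability $d^{-10}$,
\[
\max_{a'}|x_{a'}(g')-x_{a'}(g)|\le\delta:=\frac{CL}{b}\sqrt{\frac LR}.
\]
Fix such a $g$, and run the protocol on $\psi^{\otimes N}$ with answers generated from $g'$. Then $\ln[w_\tau(g')/w_\tau(g)]$ is a sum of fewer than $Q$ terms, each of modulus at most $2\theta\delta$. The conditional mean of each term is a binary relative entropy, which is at most $2\theta^2\delta^2$ by the $\chi^2$ bound.

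Equation~\eqref{eq:b} gives $\theta\delta\sqrt{QL}\le C/\sqrt{C_1}$. For large $C_1$, Azuma's inequality shows that the sum exceeds $1$ with probability at most $d^{-10}$. On all other records $w_\tau(g')\le e\,w_\tau(g)$. Therefore
\begin{equation}\label{eq:stab}
P_a(s)\le e\,P_a(0)+2d^{-10}.
\end{equation}

Now insert Eq.~\eqref{eq:rot} into $T$. Use Cauchy--Schwarz for the sum over $j$, Eq.~\eqref{eq:norm} for $r_a$, and then Eq.~\eqref{eq:stab}:
\[
T\le\sum_a\Big[2\pi^2b^2\max_{|j|\le k}P_a\big(\tfrac{j}{2b}\big)+2\,\E\|r_a\|^2\Big]\le Cb^2 .
\]

\textbf{Conclusion.} By Eqs.~\eqref{eq:inc} and~\eqref{eq:three}, the final relative entropy is at most $C\theta^2Qb^2$. By Lemma~\ref{lem:test} and Pinsker's inequality, it is at least $1/2$. Thus
\[
\frac{\theta^2NQL}{d}+\frac{\theta^2QL^2}{R}+\frac{\theta^4Q^2L^4}{R}\ge c .
\]
One of the three terms is at least $c/3$. The first gives the first alternative of the theorem, and either of the others gives the second. \qed

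\section{Proof of Theorem 2: typical states in an arbitrary basis}

Write $B_a=S_a+F_a$, where $F_a$ contains the spectral terms with $\lambda_{aj}^2<1/R$. Then $S_a$ has rank at most $R$, and $\sum_a\|F_a\|_2^2=d^2\mu$ with $\mu=\mu(R)$. Let $A_a=F_a-(\tr F_a)I/d$. These operators are traceless, with $\|A_a\|_2\le\|F_a\|_2\le1$ and $\|A_a\|\le2/\sqrt R$.

\subsection{Upper bound}

With $z_a=\tr F_a/d$,
\[
\ev O=\sum_ao_a\ev{S_a}+\sum_ao_az_a+\sum_ao_a\ev{A_a}.
\]
Equation~\eqref{eq:haar} gives $\E\sum_a\ev{A_a}^2\le\mu$. Outside a set of measure $0.04$, the last sum therefore has modulus at most $\eps/2$ for all $O$ simultaneously. We discard it.

Let $\Pi_a$ project onto the range of $S_a$. By Eq.~\eqref{eq:quad}, $\max_a\ev{\Pi_a}\le C(R+L)/d$ outside a set of measure $0.05$. Also $|\tr S_a|\le\sqrt R$, so $\|z\|\le(\sqrt d+d\sqrt R)/d\le2\sqrt R$. Lemma~\ref{lem:est} now estimates each of the first two sums with variance $O(R+L)$. Averaging $O((R+L)/\eps^2)$ repetitions gives error at most $\eps/2$ with probability $0.9$.

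\subsection{Lower bound}

The $A_a$ need not be orthogonal, so we use a null law with correlated coefficients. Suppose $N+Q<cR^{1/6}$. Since $\mu\le d/R$, we have $R\le d^{3/2}$ and hence $N\le d$.

\textbf{The two laws.} Let $g$ have density proportional to $\|g\|^{2N}e^{-\|g\|^2}$. Then $\psi=g/\|g\|$ is Haar distributed, and $\|g\|^2$ is an independent gamma variable of shape $d+N$. Let
\[
O=\frac1{25d}\sum_ay_aB_a,\qquad y_a=x_a+n_a,
\]
with independent standard real Gaussians $n_a$. In the planted law, $x_a=g^\dagger A_ag$. In the null law, $x$ is a centered Gaussian vector with covariance $\tr(A_aA_{a'})$, independent of $\psi$.

In both laws $\E y_a^2\le5$, so $\tr(O^2)\le1$ with probability at least $0.99$. In the null law, on this event, Eq.~\eqref{eq:haar} gives $|\ev O|\le d^{-1/2}+10/d\le2\eps$ with probability at least $0.99$.

In the planted law, $25d\,\ev O$ equals $\|g\|^2\Phi$ plus a standard Gaussian, where
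\[
\Phi=\tr(V\Psi^{\otimes2}),\qquad V=\sum_aA_a\otimes B_a,\qquad\|V\|_2^2\le d^2\mu .
\]
Using $|\tr F_a|\le\sqrt d$ and $\sum_a|\tr B_a|\le d^{3/2}$, we get
\[
\E\Phi=\frac{\sum_a\tr(A_aB_a)}{d(d+1)}\ge\frac{d^2\mu-d}{d(d+1)}\ge0.9\mu .
\]
Expand $\E\Phi^2$ over the $24$ permutations. The four that preserve $\{1,2\}$ contribute at most $(\E\Phi)^2$. Each of the others pairs two copies of $V$ after contracting at most one pair of indices within each, so its numerator has modulus at most $d\|V\|_2^2$. Thus $\mathrm{Var}\,\Phi\le20\mu/d$. Since $d\mu\ge1000\sqrt d$, we obtain $\ev O\ge\mu/50\ge5\eps$ with probability $1-o(1)$. Lemma~\ref{lem:test} applies.

\textbf{Joint density of copies and answers.} Fix distinct indices $\mathbf a=(a_1,\dots,a_Q)$, and restrict $x$ and $y$ to them. Let $\Gamma_{\ell t}=\tr(A_{a_\ell}A_{a_t})$ and $\Sigma=I+\Gamma$. Let $\varphi$ and $p_{\mathbf a}$ be the centered Gaussian densities with covariances $I$ and $\Sigma$. Put $\sigma_0=\E\Psi^{\otimes N}$. All operators below act on the symmetric subspace, where $\sigma_0$ is a multiple of the identity.

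The operator-valued density of the answers is $p_{\mathbf a}(y)\sigma_0$ in the null law. In the planted law it is $\sigma_{\mathbf a}(y)=\E[\varphi(y-x)\Psi^{\otimes N}]$. We claim that
\begin{equation}\label{eq:onesided}
\sigma_{\mathbf a}(y)\ge0.99\,p_{\mathbf a}(y)\sigma_0\qquad\text{whenever}\qquad y^T\Sigma^{-1}y\le200Q .
\end{equation}

For $\zeta\in\mathbb C^Q$, let $H=\sum_t\zeta_tA_{a_t}$. If the Hermitian part of $H$ has norm below one, Wick's formula gives
\[
\E[e^{\zeta^Tx}\Psi^{\otimes N}]=e^{\zeta^T\Gamma\zeta/2}\Lambda(\zeta)\sigma_0,\qquad
\Lambda(\zeta)=\frac{e^{-\tr(H^2)/2}}{\det(I-H)}\big((I-H)^{-1}\big)^{\otimes N}.
\]
Take $\eta=\Sigma^{-1}y$, so that $\|\eta\|^2\le200Q$. Insert the identity
\[
\varphi(u)=(2\pi)^{-Q}\int_{\mathbb R^Q} e^{-\zeta^Tu+\zeta^T\zeta/2}\,d\xi,\qquad\zeta=\eta+i\xi,
\]
into $\sigma_{\mathbf a}(y)$. The Hermitian part of $H$ has norm at most $30Q/\sqrt R<1$, so the integrals converge absolutely. Completing the square yields
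\[
\sigma_{\mathbf a}(y)=p_{\mathbf a}(y)\,\E_\xi[\Lambda(\eta+i\xi)]\,\sigma_0,\qquad\xi\sim\mathcal N(0,\Sigma^{-1}).
\]

If $\|\xi\|^2\le200Q$, then $\|H\|_2\le20Q$ and $\|H\|\le40Q/\sqrt R\le1/2$. Since $\tr H=0$, the scalar factor in $\Lambda$ has logarithm $\sum_{j\ge3}\tr(H^j)/j$, of modulus at most $\|H\|_2^2\|H\|$. For small $c$, it follows that
\[
\|\Lambda-I\|\le C(Q^3+NQ)/\sqrt R\le10^{-3}.
\]

For arbitrary $\xi$, Cauchy--Schwarz gives $\|\E[e^{\zeta^Tx}\Psi^{\otimes N}]\|\le\|\E[e^{\eta^Tx}\Psi^{\otimes N}]\|$. Hence $\|\Lambda(\zeta)\|\le2e^{\xi^T\Gamma\xi/2}$. Hadamard's inequality gives $\det\Sigma\le2^Q$. The region $\|\xi\|^2>200Q$ therefore contributes at most
\[
3\sqrt{\det\Sigma}\,\Pr[\chi_Q^2>200Q]\le3\cdot2^Qe^{-50Q}\le10^{-3}
\]
to $\E_\xi\|\Lambda-I\|$. This proves Eq.~\eqref{eq:onesided}.

\textbf{Adaptive protocols.} For each answer sequence $y$, the test defines a POVM $\{E^y_{\mathbf a,\beta}\}$ on the copies, whose outcome is the query list $\mathbf a$ and the decision $\beta$. The density of $(\mathbf a,y,\beta)$ is the trace of $E^y_{\mathbf a,\beta}$ against the corresponding operator-valued density.

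In the null law, each answer increases $y^T\Sigma^{-1}y$ by its squared prediction error divided by its conditional variance. The queries depend on the coefficients only through earlier answers, so each increase has conditional mean one. By Markov's inequality, the condition in Eq.~\eqref{eq:onesided} has null probability at least $0.995$. The two laws of $(\mathbf a,y,\beta)$ are thus within total variation distance $0.015$, contradicting Lemma~\ref{lem:test}. \qed

\subsection{Proof of Corollary 1}

If $\mu(R)\le\delta$, the operators $S_a$ above are rank-$R$ approximations with mean squared error at most $\delta$. Conversely, rank-$r$ approximations with error $\delta$ give $\mu(R)\le\delta+r/R$, by the Eckart--Young theorem. So (ii) says that $\mu(R)\le\delta$ for some $R=\mathrm{poly}(\log d,1/\delta)$. Theorem~\ref{thm:typ}(a) then gives (i).

Assume (i), and put $\eps=\delta/1000$. If $d\ge d_0$ and $\eps\ge d^{-1/2}$, Theorem~\ref{thm:typ}(b) gives $\mu(R)<\delta$ as soon as $cR^{1/6}$ exceeds the cost. Otherwise $d=O(\delta^{-2})$, and $R=d/\delta$ suffices because $\mu(R)\le d/R$. \qed

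\section{Proof of Theorem 3: upper bound for all bases and states}

We use Theorem~1.2 of Ref.~\cite{jhl}: in any finite dimension, the expectations of $M\ge2$ known operators $0\le E_i\le I$ can all be estimated within $\alpha$, with failure probability $\delta$, from $O(\alpha^{-2}\log M\log(M/\delta))$ copies.

Call $u$ an \emph{approximate median} of $Y$ if $\Pr[Y\le u]\ge1/3$ and $\Pr[Y\ge u]\ge1/3$. It lies in every interval that contains $Y$ with probability above $2/3$. Consider $\mathrm{poly}(d)$ statistics, each measurable on $O(m)$ copies and taking $\mathrm{poly}(dm)$ values. Apply the cited theorem to blocks of copies, and estimate all their distribution functions within $1/6$. For each statistic, the smallest value whose estimate reaches $1/2$ is an approximate median. This uses $O(m\log^2(dm))$ copies and fails with probability at most $0.01$. We do it twice.

\textbf{Learning the thresholds.} Let $\lambda$ be the outcome of measuring $B_a$ on $\rho$. For every $a$, find an approximate median $u_a$ of the largest $|\lambda|$ in $m$ measurements. Write $B_a=S_a+F_a$, where $S_a$ now contains the spectral terms with $|\lambda_{aj}|>u_a$. Let $\Pi_a$ project onto its range, and put
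\[
p_a=\tr(\rho\Pi_a),\qquad v_a=\E\min(\lambda^2,u_a^2),\qquad z_a=\tr(\rho F_a).
\]
The median conditions give $(1-p_a)^m\ge1/3$ and $m\Pr[|\lambda|\ge u_a]\ge1/3$. Therefore
\[
p_a\le\frac2m,\qquad u_a^2\le3mv_a,\qquad\tr(\rho F_a^2)\le v_a\le\tr(\rho B_a^2),\qquad\sum_av_a\le d .
\]

\textbf{Learning the moments.} Over $100m$ measurements, the empirical mean of $\min(\lambda^2,u_a^2)$ has variance at most $0.03v_a^2$. It is within $v_a/2$ of $v_a$ with probability at least $0.88$. The empirical mean of $F_a$ is within $\sqrt{v_a/m}$ of $z_a$ with probability at least $0.99$.

Round both statistics to multiples of $1/(dm)$ and find their approximate medians. Add $2/d$ to the first to obtain $\hat v_a$, and call the second $\hat z_a$. Then
\begin{equation}\label{eq:learned}
\hat v_a\ge\frac{v_a}2+\frac1d,\qquad\sum_a\hat v_a\le5d,\qquad(z_a-\hat z_a)^2\le\frac{4\hat v_a}m .
\end{equation}
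Condition on the success of both rounds. Using fresh copies, we estimate separately the three sums in
\[
\tr(\rho O)=\sum_ao_a\tr(\rho S_a)+\sum_ao_a\hat z_a+\sum_ao_a(z_a-\hat z_a).
\]

\textbf{First sum.} Averaging $q$ runs of Lemma~\ref{lem:est}(i) gives variance at most $2d/(mq)$.

\textbf{Second sum.} Cauchy--Schwarz gives $\tr(\rho S_a)^2\le p_a\tr(\rho B_a^2)$, and these terms sum to at most $2d/m$. Equation~\eqref{eq:learned} gives $\|z-\hat z\|^2\le20d/m$. Since $z_a=\tr(\rho B_a)-\tr(\rho S_a)$, we have $\|\hat z\|^2=O(1+d/m)$. Averaging $q$ runs of Lemma~\ref{lem:est}(ii) gives variance $O(1/q+d/(mq))$.

\textbf{Third sum.} Draw $a_1,\dots,a_q$ independently from $\pi_a=\hat v_a/\sum_{a'}\hat v_{a'}$, and query them. Measure
\[
W=\frac1q\sum_{t=1}^q\frac{o_{a_t}}{\pi_{a_t}}F_{a_t}
\]
on $m$ copies. From the average outcome, subtract $q^{-1}\sum_to_{a_t}\hat z_{a_t}/\pi_{a_t}$. The result is unbiased. Its conditional mean, given the indices, has variance at most
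\[
\frac1q\sum_a\frac{o_a^2(z_a-\hat z_a)^2}{\pi_a}\le\frac{20d}{mq}.
\]
Its expected conditional variance is at most $\E\tr(\rho W^2)/m$, and
\[
\E\tr(\rho W^2)\le\Big\|\sum_ao_aF_a\sqrt\rho\Big\|_2^2+\frac1q\sum_a\frac{o_a^2v_a}{\pi_a}.
\]
The last term is at most $10d/q$. For any matrix $X$ with $\|X\|_2=1$, we have $\sum_a\|B_aX\|_2^2=d$. Since $S_a=B_a\Pi_a$,
\[
\Big|\sum_ao_a\tr(X^\dagger S_a\sqrt\rho)\Big|\le\sum_a|o_a|\,\|B_aX\|_2\sqrt{p_a}\le\sqrt{2d/m}.
\]
As $\sum_ao_aF_a=O-\sum_ao_aS_a$, it follows that $\|\sum_ao_aF_a\sqrt\rho\|_2^2\le2+4d/m$.

Because $m\ge q$, the total variance is $O(1/q+d/(mq))$. This is below $\eps^2/20$ when $C$ is large. By Chebyshev's inequality, the overall failure probability is at most $0.07$. \qed

\section{Proof of Property 1: Clifford measurements for Pauli descriptions}

One query removes the identity component, so let $O=\sum_{P\ne I}\alpha_PP$ and $t_P=\tr(\rho P)$. Then $\sum_P\alpha_P^2\le1/d$ and $\sum_Pt_P^2\le d$.

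We reuse each circuit, as in multi-shot shadow estimation~\cite{hw,zl}. Draw a uniformly random Clifford unitary, apply it to $m$ copies, and measure the first $r\ge1$ qubits of each. This gives empirical means $\hat t_P$ for a commuting set $\mathcal G$ of $k-1$ nonidentity Pauli operators, where $k=2^r$.

Up to signs, the Clifford group is transitive on nonidentity Pauli operators and on ordered pairs of distinct commuting ones. The probabilities that $\mathcal G$ contains a given operator or a given such pair are therefore
\[
\pi_1=\frac{k-1}{d^2-1},\qquad\pi_2=\pi_1\frac{k-2}{d^2/2-2}\le2\pi_1^2 .
\]
The estimator $Y=\pi_1^{-1}\sum_{P\in\mathcal G}\alpha_P\hat t_P$ is unbiased. For $P,P'\in\mathcal G$,
\[
\E[\hat t_P\hat t_{P'}\mid\mathcal G]=(1-1/m)\,t_Pt_{P'}+\tr(\rho PP')/m .
\]
Over distinct commuting pairs, the sum of $\alpha_P\alpha_{P'}t_Pt_{P'}$ is at most $(\sum_P|\alpha_Pt_P|)^2\le1$. The sum of $\alpha_P\alpha_{P'}\tr(\rho PP')$ equals $\tr(\rho O^2)-\sum_P\alpha_P^2\le1$, because anticommuting pairs cancel in $O^2$. Hence
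\begin{equation}\label{eq:cliff}
\E Y^2\le2+\frac d{k-1}\Big(\max_{P\ne I}t_P^2+\frac1m\Big).
\end{equation}
Take $m=\lceil\sqrt d\rceil$.

\textbf{Typical states.} Take $r=\lceil n/2\rceil$. If $\max_{P\ne I}t_P^2\le d^{-1/2}$, then $\E Y^2=O(1)$. By Eq.~\eqref{eq:quad}, a Haar-random state violates this condition with probability $O(d^2e^{-c\sqrt d})$. Up to known signs, the $\hat t_P$ are the Walsh--Hadamard transform of the outcome histogram. The labels and signs come from the Clifford tableau. Thus $Y$ takes $O(\sqrt d)$ queries and $O(\sqrt d\,\mathrm{poly}(n))$ arithmetic operations.

\textbf{All states.} Take $r=n$, so that Eq.~\eqref{eq:cliff} gives $\E Y^2\le6$. Estimate $Y$ by $m$ runs of Lemma~\ref{lem:est}(ii), drawing $P\in\mathcal G$ with probability proportional to $\hat t_P^2$. This adds variance at most
\[
\frac1{m\pi_1^2}\,\E\Big[\sum_{P\in\mathcal G}\alpha_P^2\sum_{P'\in\mathcal G}\hat t_{P'}^2\Big]
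\le\frac1m\Big[4+\frac2d\Big(d+\frac{d^2}m\Big)\Big]=O(1),
\]
where the two terms come from $P=P'$ and $P\ne P'$.

In both cases, averaging over $O(1/\eps^2)$ independent circuits completes the proof. \qed

\end{document}
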